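# The effective number of proposals in parallel MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple proposal sampler of Calderhead (2014), Rao-Blackwellised by Schwedes and Calderhead (2021), draws $N$ independent proposals from the current state and weights each point by how well it explains the others. We ask how many single proposals such a cloud is worth when the kernel is a random walk. Comparing jump distributions on symmetric log-concave targets, we find an exact formula for this number and maximise it over all proposal densities. The supremum is asymptotic to $\sqrt{2\pi N}$ in dimension one and to $\log N$ in dimension two. It lies strictly between 1 and 4 in dimensions three to seven, and it equals 1, for every $N$, from dimension eight onwards. For arbitrary targets, we show that the Rao-Blackwellised estimate from one iteration can be made consistent as $N\to\infty$ if and only if the dimension is at most two.

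## 1 Introduction

Markov chain Monte Carlo is sequential by construction, and proposing several states at once is a direct way of giving it access to parallel hardware. In the multiple proposal MCMC (MP-MCMC) of Calderhead (2014), the next state is chosen by a finite Markov chain on the current state and $N$ proposals. Schwedes and Calderhead (2021) average over all $N+1$ points, in the manner of Tjelmeland (2004) and Frenkel (2004). They allow both independence kernels and random walk kernels, the latter giving their extension of the algorithm of Haario et al. (2001). Their experiments use independence kernels and show a mean squared error of order $1/N$.

Random walk kernels behave differently. A large sample from a location family reveals its centre, and the balance condition then forces the chain to stay near that centre. One might hope to hide the centre with heavy tails, a mixture of scales, or a shape that changes with $N$. In this paper we determine how much any such choice can achieve.

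Section 2 bounds the moves of the sampler on an arbitrary target. Section 3 defines the effective number of proposals, computes it, and optimises it over all random walk kernels. Its main conclusion is that one proposal suffices precisely when the dimension is at least eight. Section 4 draws the consequences for the Rao-Blackwellised estimator.

## 2 MP-MCMC with random walk kernels

### 2.1 The sampler

Let the target $\pi$ and the increment density $q$ be probability densities on $\mathbb R^d$, and let $\kappa(x,y)=q(y-x)$. Nothing further is assumed of $q$. For a cloud $y_{1:N+1}$, set

$$a_i=\pi(y_i)\prod_{k\ne i}q(y_k-y_i),\qquad w_i=\frac{a_i}{\sum_k a_k}.$$

A *rule* is a stochastic matrix $A$, depending measurably on the cloud, that satisfies the balance condition

$$\sum_i a_iA(i,j)=a_j\quad\text{for all }j.\tag{1}$$

Given the current state $X=y_I$, one iteration draws the other $N$ points independently from $\kappa(X,\cdot)$, samples $I'\sim A(I,\cdot)$, and moves to $X'=y_{I'}$. Rules need not be reversible. Since $A^M$ is again a rule, any number $M$ of subsamples per iteration is covered.

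We work in stationarity, where $(y_{1:N+1},I)$ has density $a_I/(N+1)$. The *RB chain* is the one with $A(i,j)=w_j$. The Rao-Blackwellised estimate of $\pi(f)$ from one of its iterations is

$$\tilde\mu_N^{(f)}=\sum_i w_if(y_i),$$

and $\hat\mu_{L,N}^{(f)}$ denotes the average of these estimates over $L$ iterations.

### 2.2 A bound on the moves

Let $\rho$ be the Hellinger affinity between $q$ and its translate, and define $g$ by

$$\rho(h)=\int\sqrt{q(z)q(z-h)}\,dz,\qquad g(h)=N\sqrt{q(h)q(-h)}\;\rho(h)^{N-1}.\tag{2}$$

Both functions are even.

**Lemma 2.1.** *For every target and every rule, the law of $(X,X')$ restricted to $\{X'\ne X\}$ has a density $F$ with*

$$F(x,x+h)\le g(h)\sqrt{\pi(x)\pi(x+h)}.$$

*For the RB chain, the right-hand side can be halved.*

*Proof.* Given in Appendix A.1. □

In particular, $\mathbb P(X'\neq X)\le\int g$. For $q=\mathcal N(0,\Sigma)$ we have $\rho(h)=\exp(-h^T\Sigma^{-1}h/8)$, so

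$$\int g=N\Big(\frac4{N+3}\Big)^{d/2}.\tag{3}$$

With $d=25$ and $N=16$, the stationary chain moves with probability below $10^{-7}$, whatever the target and the covariance $\Sigma$. Any remedy must therefore change the shape of $q$.

## 3 The effective number of proposals

### 3.1 Intuition

If $q$ is smooth and has unit scale, the cloud locates its centre to within about $N^{-1/2}$. Only proposals within that distance can pass for the centre, and there are about $N^{1-d/2}$ of them, in agreement with (3).

If instead $q$ is spread over many widely separated scales, the nearest proposal is almost interchangeable with the centre and the other proposals are useless. Such a cloud is worth one proposal. The question is whether some other shape can beat both examples.

### 3.2 Relation to existing bounds

The closest results are those of Pozza and Zanella (2024). They show that every reversible $N$-proposal kernel is dominated, off the diagonal, by $N$ times a Metropolis-Hastings kernel. For Gaussian random walk proposals on smooth, strongly log-concave targets, they bound the spectral gap by a constant times the condition number times $(\log N+\log d)^2/d$. Their class of samplers is wider than ours. For the sampler of Section 2 in dimension $d\geq8$, we replace the factor $N$ by 1 at the level of jump distributions on symmetric log-concave targets. We also bound the gap by $8/d$ for every proposal density and every log-concave target.

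Glatt-Holtz et al. (2026) observe that the Metropolis-type rule $A(i,j)=N^{-1}\min(1,a_j/a_i)$ gives a mixture of single-proposal kernels. That argument uses the prefactor $1/N$, and does not apply to the RB chain or to general rules. Glatt-Holtz et al. (2024) point out the computational cost of the weights $a_i$, and favour Tjelmeland's device of drawing the cloud around an auxiliary point. We know of no earlier optimisation over $q$.

### 3.3 Formal derivation

Call $J(h)=\int F(x,x+h)\,dx$ the *jump density*. It determines the acceptance rate and the expected squared jump in every direction. Set

$$m_{\rm M}(a,b)=\min(a,b),\qquad m_{\rm B}(a,b)=\frac{ab}{a+b},\qquad \alpha_\bullet(h)=\int m_\bullet\big(\pi(x),\pi(x+h)\big)\,dx,$$

with $m_{\rm B}(0,0)=0$. With a single proposal from an even density $\nu$, the Metropolis algorithm has jump density $\nu\alpha_{\rm M}$ and Barker's algorithm has jump density $\nu\alpha_{\rm B}$.

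We define $N_{\rm eff}(q,N)$ as the infimum of the constants $C$ for which some even probability density $\nu$ satisfies

$$J\le C\,\nu\,\alpha_{\rm M}\quad\text{almost everywhere},$$

for every rule and every centrally symmetric log-concave target.

**Theorem 3.1.** *For every $q$ and $N$,*

$$N_{\rm eff}(q,N)=\int g=N\int\sqrt{q(h)q(-h)}\;\rho(h)^{N-1}dh.\tag{4}$$

*Moreover, $J(h)\le g(h)\alpha_{\rm M}(h)$ on every centrally symmetric log-concave target, and $J(h)\le g(h)\alpha_{\rm M}(h/2)$ on every log-concave target. For the RB chain, both bounds hold with $\alpha_{\rm B}$ in place of $\alpha_{\rm M}$.*

*Proof.* Given in Appendix A.2. □

### 3.4 Optimising the proposal kernel

Let $\Lambda_d(N)=\sup_qN_{\rm eff}(q,N)$, the supremum being over all densities on $\mathbb R^d$. Clearly $\Lambda_d(1)=1$. The following is our main result.

**Theorem 3.2.** *As $N\to\infty$,*

$$\Lambda_1(N)\sim\sqrt{2\pi N},\qquad \Lambda_2(N)\sim\log N.$$

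*For every $N\ge2$,*

$$1<\Lambda_d(N)<4\quad(3\le d\le7),\qquad\qquad\Lambda_d(N)=1\quad(d\ge8).$$

*Proof.* Given in Appendix A.3. □

The first threshold reflects the transience of random walks in dimension three. For the second, we construct a random tournament between the $N$ proposals in which the expected number of proposals that win all their matches is at least $N_{\rm eff}$. There can be only one such winner. The construction uses the fact that $|x|^{-4}$ is biharmonic in $\mathbb R^8\setminus\{0\}$.

**Corollary 3.3 (One proposal suffices).** *Let $d\ge8$, and let $q$ and $N$ be arbitrary.*

1. *There is an even density $\nu$ such that, for every rule and every centrally symmetric log-concave target, the jump density of MP-MCMC is almost everywhere at most that of the Metropolis algorithm with proposal $\nu$.*
2. *For every rule and every log-concave target, the spectral gap is at most $8/d$.*

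*If $d\le7$ and $N\ge2$, the first statement fails for some $q$.*

*Proof.* Given in Appendix A.4. □

Here the spectral gap is the infimum of the Dirichlet form over functions of unit variance. The first statement compares jump distributions and is weaker than a Peskun ordering. Its failure for $d\le7$ is exhibited on rare long jumps, so a coarser criterion may favour a single proposal in lower dimensions too.

## 4 Consequences for Rao-Blackwellised MP-MCMC

### 4.1 Consistency in the number of proposals

With an independence kernel of full support, $\tilde\mu_N^{(f)}$ is essentially an importance sampling estimate and converges as $N\to\infty$. Glatt-Holtz et al. (2026) show that such convergence fails for Tjelmeland's construction, while it holds for their slingshot sampler, which does not preserve the target at finite $N$. For the exact random walk sampler, the answer depends on the dimension alone.

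**Theorem 4.1.** *Let $\pi$ be any density on $\mathbb R^d$. There are increment densities $q_N$ such that $\tilde\mu_N^{(f)}\to\pi(f)$ in mean square for all bounded continuous $f$ if and only if $d\le2$. Every such sequence satisfies*

$$\liminf_{N\to\infty}N_{\rm eff}(q_N,N)\ge2^{d+1}.$$

*Proof.* Given in Appendix A.5. □

On the line, widening Gaussians suffice. In the plane, (3) rules out every sequence of Gaussians, and the proof uses the square of a truncated logarithm.

### 4.2 Comparison with a single Metropolis chain

Let $\pi=\mathcal N(0,I_d)$. Then $\alpha_\bullet(h)$ depends only on $|h|$, and $S_\bullet=\max_h|h|^2\alpha_\bullet(h)$ does not depend on $d$. Since $m_{\rm B}<m_{\rm M}$ for positive arguments, $S_{\rm B}<S_{\rm M}$. These constants are known from optimal scaling: $S_{\rm M}\approx1.33$ (Roberts et al., 1997) and $S_{\rm B}\approx0.96$ (Agrawal et al., 2023).

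For an estimator $\hat\mu_L$ of the target mean based on $L$ iterations, let $V=\lim_{L\to\infty}(L/d)\,\mathbb E|\hat\mu_L|^2$.

**Theorem 4.2.** *For $d\ge8$ and all $q$ and $N$, the Rao-Blackwellised estimator has*

$$V\ge4d/S_{\rm B}-3.$$

*The plain average along one suitably scaled Gaussian random walk Metropolis chain has $V=(1+o(1))\,4d/S_{\rm M}$ as $d\to\infty$.*

*Proof.* Given in Appendix A.6. □

In high dimension, the parallel estimator therefore has larger variance per iteration than the single chain, by a factor of at least $S_{\rm M}/S_{\rm B}-o(1)$, or about 1.4. This holds however many processors it uses.

## 5 Conclusions

We have computed the effective number of proposals of random walk MP-MCMC and optimised it over all proposal densities. It is unbounded in $N$ only in dimensions one and two, and it exceeds one only below dimension eight. The bounds apply to every fixed kernel that covariance adaptation can select, Gaussian or Student. They do not restrict independence kernels, Tjelmeland's construction or multiple-try Metropolis. The exact values of $\Lambda_d(N)$ for $3\le d\le7$ remain open.

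## A Proofs

### A.1 Proof of Lemma 2.1

For $z=(z_2,\dots,z_N)$, put

$$p=q(h)\prod_{k=2}^Nq(z_k),\qquad p'=q(-h)\prod_{k=2}^Nq(z_k-h),$$

so that $N\int\sqrt{pp'}\,dz=g(h)$. If $y_i=x$, $y_j=x+h$ and the remaining points are $x+z_k$, then $a_i=\pi(x)p$ and $a_j=\pi(x+h)p'$.

For $i\ne j$, the quantity $a_iA(i,j)$ is at most $a_i$, and at most $a_j$ by (1). For the RB chain it equals $a_ia_j/\sum_ka_k\le m_{\rm B}(a_i,a_j)$. The triple $(y_{1:N+1},I,I')$ has density $a_IA(I,I')/(N+1)$. Summing over the $N(N+1)$ ordered pairs gives

$$F(x,x+h)\le N\int m\big(\pi(x)p,\ \pi(x+h)p'\big)\,dz,\tag{5}$$

with $m=m_{\rm M}$ in general and $m=m_{\rm B}$ for the RB chain. The lemma follows from $m_{\rm M}(a,b)\le\sqrt{ab}$ and $m_{\rm B}(a,b)\le\frac12\sqrt{ab}$. □

### A.2 Proof of Theorem 3.1

**Upper bounds.** Take $m$ as in (5), with the corresponding $\alpha$, and define

$$\Psi(t,h)=\int m\big(e^t\pi(x),e^{-t}\pi(x+h)\big)\,dx.$$

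The integrand of (5) vanishes if $pp'=0$. Otherwise write $p/p'=e^{2t}$. Homogeneity of $m$ gives

$$J(h)\le N\int\sqrt{pp'}\;\Psi(t,h)\,dz\le g(h)\sup_t\Psi(t,h).$$

Let $\pi=e^{-U}$ with $U$ convex. The negative logarithm of the integrand of $\Psi$ is the maximum, or the log-sum-exp, of $U(x)-t$ and $U(x+h)+t$. It is therefore jointly convex in $(x,t,h)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Psi$ is log-concave.

If $\pi$ is symmetric, say about 0, the substitution $x\mapsto-x-h$ shows that $\Psi(t,h)=\Psi(-t,h)$. Hence $\Psi(t,h)\le\Psi(0,h)=\alpha(h)$.

Without symmetry, concavity and homogeneity of $m$ give $\Psi(t,h)\le m(e^t,e^{-t})=\Psi(-t,0)$. Hence

$$\Psi(t,h)^2\le\Psi(t,h)\Psi(-t,0)\le\Psi(0,h/2)^2=\alpha(h/2)^2.$$

This proves the bounds on $J$. Since $g$ is even, it also gives $N_{\rm eff}\le\int g$.

**Lower bound.** Take $\pi=\mathcal N(0,\varepsilon^2I_d)$ and the following rule. Select the pair $\{i,j\}$ minimising $\big||y_i|^2-|y_j|^2\big|$, which is almost surely unique. Set $A(i,j)=\min(1,a_j/a_i)$ and $A(j,i)=\min(1,a_i/a_j)$, and put all remaining mass on the diagonal. Then (5) becomes an equality once we insert the indicator of the event $E$ that $\{x,x+h\}$ is selected.

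Fix $h\ne0$ and substitute $x=-h/2+2\varepsilon^2\tau h/|h|^2+\varepsilon v$, with $\tau\in\mathbb R$ and $v\perp h$. For some $c=c(\varepsilon,h)>0$,

$$\pi(x)\,dx=c\,e^{\tau}e^{-2\varepsilon^2\tau^2/|h|^2}\phi(v)\,d\tau\,dv,$$

where $\phi$ is the standard Gaussian density on $h^\perp$. The same formula holds for $\pi(x+h)\,dx$ with $e^{-\tau}$ in place of $e^\tau$. Thus $\alpha_{\rm M}(h)\le2c$, and

$$\frac{J(h)}{\alpha_{\rm M}(h)}\ge\frac N2\iiint 1_E\,\sqrt{pp'}\;e^{-|\tau+t|}\,e^{-2\varepsilon^2\tau^2/|h|^2}\phi(v)\,d\tau\,dv\,dz.$$

As $\varepsilon\to0$ with $(\tau,v,z)$ fixed, the cloud tends to $(-h/2,\ h/2,\ z_2-h/2,\dots,z_N-h/2)$. For almost every $z$, only the first two of these points have equal norms, so $1_E\to1$. Fatou's lemma gives $\liminf J(h)/\alpha_{\rm M}(h)\ge g(h)$. Taking $\varepsilon$ along a sequence, we see that any admissible pair $(C,\nu)$ has $C\nu\ge g$ almost everywhere. So $C\ge\int g$. □

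### A.3 Proof of Theorem 3.2

No target appears in this proof, and $\pi$ is the usual constant. Let $N\geq2$ and $\xi\sim q$, and write

$$u=\sqrt q,\qquad H(h)=1-\rho(h)=\tfrac12\|u-u(\cdot+h)\|_2^2.$$

For even $q$, formula (4) reads $N_{\rm eff}=N\,\mathbb E\rho(\xi)^{N-1}$.

**Step 1: two reductions.** Brascamp et al. (1974) show that an integral $\int\prod_if_i(\sum_kb_{ik}x_k)\,dx$, with $x_k\in\mathbb R^d$, real $b_{ik}$ and nonnegative $f_i$, does not decrease when every $f_i$ is replaced by its symmetric decreasing rearrangement. Since

$$N_{\rm eff}=N\int u(h)u(-h)\prod_{k=2}^Nu(z_k)u(z_k-h)\,dh\,dz$$

and rearrangement preserves $\|u\|_2$, the supremum may be restricted to radial $q$.

Next, let $q$ be radial on $\mathbb R^{d+1}$, and let $\bar q$ be its marginal on $\mathbb R^d$. Cauchy-Schwarz in the last coordinate gives $\rho_q(h,h_{d+1})\le\rho_{\bar q}(h)$. Therefore

$$\Lambda_{d+1}(N)\le\Lambda_d(N).\tag{6}$$

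**Step 2: the upper bound for $d=8$.** Let $q$ be radial. We use a weighted arithmetic-geometric mean inequality, as in ground state proofs of Hardy inequalities (Frank and Seiringer, 2008):

$$u(x)u(x+h)\le\frac12\,q(x)\frac{|x|^4}{|x+h|^4}+\frac12\,q(x+h)\frac{|x+h|^4}{|x|^4}.$$

The two terms have equal integrals, by the substitution $x\mapsto-x-h$. Hence

$$\rho(h)\le\mathbb E\,\theta(|h|,|\xi|),\qquad\theta(r,s)=s^4\,\mathbb E|s\omega+re|^{-4},\tag{7}$$

where $\omega$ is uniform on the unit sphere and $e$ is a unit vector. The spherical mean in (7) is symmetric in $(r,s)$.

On $\mathbb R^8\setminus\{0\}$ we have $\Delta|x|^{-4}=-8|x|^{-6}$ and $\Delta|x|^{-6}=0$. The mean of a biharmonic function $\varphi$ over a sphere of radius $r$ about $y$ is $\varphi(y)+r^2\Delta\varphi(y)/(2d)$. For $r<s$ and $t=r/s$, the spherical mean in (7) is therefore $s^{-4}(1-t^2/2)$. It follows that

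$$\theta(r,s)+\theta(s,r)=(1+t^4)\Big(1-\frac{t^2}2\Big)=1-\frac{t^2(1-t^2)^2}2\le1.\tag{8}$$

Let $R_1,\dots,R_N$ be independent copies of $|\xi|$. Given these, let each pair $\{i,k\}$ play an independent match. Player $i$ wins with probability $\theta(R_i,R_k)$, player $k$ wins with probability $\theta(R_k,R_i)$, and otherwise the match is drawn. This is possible by (8). At most one player wins all their matches, so (7) gives

$$N\,\mathbb E\rho(\xi)^{N-1}\le\sum_{i=1}^N\mathbb E\prod_{k\ne i}\theta(R_i,R_k)=\sum_{i=1}^N\mathbb P(i\text{ wins every match})\le1.$$

By (6), $\Lambda_d(N)\le1$ for all $d\ge8$.

**Step 3: lower bounds for $d\ge3$.** For $0<a<1$, let

$$v(x)=\Big(\frac{a\,\Gamma(d/2)}{2\pi^{d/2}}\Big)^{1/2}|x|^{(a-d)/2},\qquad u=v\,1_{\{|x|\le1\}}.$$

Then $q=u^2$ is a density under which $|\xi|^a$ is uniform on $[0,1]$. We use the standard formulas

$$\widehat{|x|^{-\lambda}}(\zeta)=2^{d-\lambda}\pi^{d/2}\frac{\Gamma(\frac{d-\lambda}2)}{\Gamma(\frac\lambda2)}|\zeta|^{\lambda-d},\qquad
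\int\frac{1-\cos(\zeta\cdot h)}{|\zeta|^{d+a}}\,d\zeta=\frac{\pi^{d/2}\,\Gamma(1-\frac a2)}{a\,2^{a-1}\Gamma(\frac{d+a}2)}|h|^a,$$

the first with $\lambda=(d-a)/2$. The difference $v-v(\cdot+h)$ lies in $L^2$, and Plancherel's theorem yields

$$\tfrac12\|v-v(\cdot+h)\|_2^2=c(a)|h|^a,\qquad c(a)=\frac{\Gamma(1-\frac a2)\,\Gamma(\frac d2)\,\Gamma(\frac{d+a}4)^2}{\Gamma(\frac{d+a}2)\,\Gamma(\frac{d-a}4)^2}.$$

If exactly one of $x$ and $x+h$ lies in the unit ball, its norm exceeds $1-|h|$. So, for $|h|<1$,

$$H(h)\le c(a)|h|^a+\delta(h),\qquad\delta(h)=1-(1-|h|)^a\le-a\log(1-|h|).$$

The error satisfies $\mathbb E\delta(\xi)\le a^2\int_0^1-r^{-1}\log(1-r)\,dr=O(a^2)$. Also, $c$ is smooth at 0 with $c(0)=1$. For fixed $N\ge2$ we obtain

$$N_{\rm eff}\ge N\int_0^1(1-c(a)s)_+^{N-1}ds-O(a^2)=\frac{1-(1-c(a))_+^N}{c(a)}-O(a^2)=1-c'(0)\,a+O(a^2).$$

Letting $a\to0$ gives $\Lambda_d(N)\ge1$ in every dimension. With $\psi$ the digamma function,

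$$c'(0)=\psi(d/4)-\tfrac12\psi(d/2)-\tfrac12\psi(1).$$

We have $\psi(7/4)-\psi(1)=\frac\pi2-3\log2+\frac43$ and $\psi(7/2)-\psi(1)=\frac{46}{15}-2\log2$. For $d=7$, therefore,

$$c'(0)=\frac\pi2-2\log2-\frac15=-0.0154\ldots<0.$$

Thus $\Lambda_7(N)>1$, and (6) extends this to all $d\le7$.

**Step 4: upper bounds for $d\le3$.** Let $q$ be radial and let $D(s)=\mathbb P(H(\xi)\le s)$. Then

$$N_{\rm eff}=N(N-1)\int_0^1(1-s)^{N-2}D(s)\,ds.\tag{9}$$

Fix $s\in(0,1)$. The function $H$ is radial and continuous, vanishes at 0 and tends to 1 at infinity. Dilating $q$ does not change $D$, so we may assume that the largest radius at which $H\le s$ is 1. Then $H=s$ on the unit sphere, and $D(s)\le\|u_0\|_2^2$, where $u_0=u1_{\{|x|\le1\}}$.

Let $k(\zeta)=\mathbb E\cos(\zeta\cdot\omega)$. Averaging $H$ over the unit sphere gives $(2\pi)^{-d}\int(1-k)|\hat u|^2=s$. For $\eta\ge0$, Cauchy-Schwarz now gives

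$$\|u_0\|_2^4=\langle u_0,u\rangle^2\le(s+\eta)\,Q_\eta,\qquad Q_\eta=(2\pi)^{-d}\int\frac{|\hat u_0|^2}{1-k+\eta}\,d\zeta.\tag{10}$$

The multiplier is the one in the recurrence criterion of Chung and Fuchs (1951).

*Dimension one.* Here $k(\zeta)=\cos\zeta$, and

$$(1-k+\eta)^{-1}=(\eta(2+\eta))^{-1/2}\sum_{n\in\mathbb Z}b^{|n|}e^{in\zeta}$$

for some $b\in(0,1)$. As $u_0$ is supported in $[-1,1]$, the inner product $\langle u_0,u_0(\cdot+n)\rangle$ vanishes for $|n|\ge2$ and is at most $\|u_0\|_2^2/2$ for $|n|=1$. So $Q_\eta\le2\|u_0\|_2^2/\sqrt{2\eta}$. Taking $\eta=s$ in (10) gives $D(s)\le2\sqrt{2s}$. By (9),

$$\Lambda_1(N)\le\sqrt{2\pi}\,\frac{\Gamma(N+1)}{\Gamma(N+\frac12)}\sim\sqrt{2\pi N}.$$

*Dimension two.* Here $1-k=|\zeta|^2/4+O(|\zeta|^4)$ near 0, and $1-k$ is bounded away from zero outside any neighbourhood of 0. Thus

$$\int_{|\zeta|\le1}\frac{d\zeta}{1-k+\eta}=4\pi\log(1/\eta)+O(1)$$

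for $0<\eta\le1$. Since $|\hat u_0|^2\le\pi\|u_0\|_2^2$, we get $Q_\eta\le(\log(1/\eta)+C)\|u_0\|_2^2$ with an absolute constant $C$. By (10) and (9),

$$\Lambda_2(N)\le(1+N\eta)(\log(1/\eta)+C).$$

The choice $\eta=1/(N\log N)$ makes this $(1+o(1))\log N$.

*Dimension three.* Here $k=\sin r/r$ with $r=|\zeta|$. We have $k\le(1+r^2/6)^{-1}$ for $r<\pi$, and $k\le1/(2\pi)<1/6$ for $r\ge\pi$. Hence $(1-k)^{-1}\le6/5+6/r^2$, and

$$Q_0\le\frac65\|u_0\|_2^2+6\iint\frac{u_0(x)u_0(y)}{4\pi|x-y|}\,dx\,dy.$$

Let $\varphi(x)$ equal $\sin(\pi|x|/2)/|x|$ in the unit ball and $1/|x|$ outside it. This function is $C^1$ and solves $-\Delta\varphi=(\pi^2/4)\varphi1_{\{|x|\le1\}}$. It is thus a positive eigenfunction of the Newton kernel on the ball, with eigenvalue $4/\pi^2$. Schur's test bounds the double integral by $(4/\pi^2)\|u_0\|_2^2$. Therefore $D(s)\le(6/5+24/\pi^2)s$. By (9) and (6),

$$\Lambda_d(N)\le\frac65+\frac{24}{\pi^2}<4\qquad(d\ge3).$$

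**Step 5: lower bounds for $d\le2$.** For $d=1$, take $q(x)=e^{-2|x|}$, for which $\rho(h)=(1+|h|)e^{-|h|}$. The substitution $h=t/\sqrt N$ and Fatou's lemma give

$$\liminf_{N\to\infty} N^{-1/2}N_{\rm eff}\ge\int e^{-t^2/2}dt=\sqrt{2\pi}.$$

For $d=2$, take the truncated logarithm of Moser (1971),

$$u(x)=c\,\min\{T,\ \log_+(Re^T/|x|)\}.\tag{11}$$

Normalisation gives $c^2R^2e^{2T}\to2/\pi$ as $T\to\infty$. Since $\|\nabla u\|_2^2=2\pi c^2T$ and $u$ is radial,

$$H(h)\le\tfrac12|h|^2\|\partial_1u\|_2^2=b|h|^2,\qquad b=\pi c^2T/2.\tag{12}$$

Choose $R=1$ and $T=\frac12\log N$, so that $b\sim T/N$. For large $N$,

$$N_{\rm eff}\ge Nc^2T^2\int_{|h|\le1}(1-b|h|^2)^{N-1}dh=2T\big(1-(1-b)^N\big)\sim\log N.\qquad\square$$

### A.4 Proof of Corollary 3.3

For $d\ge8$ we have $\int g\le1$, so some even probability density $\nu$ dominates $g$. The first statement then follows from Theorem 3.1. It fails for $d\le7$ because $\Lambda_d(N)>1$.

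For the second statement, an affine change of variables lets us assume that $\pi$ has mean zero and identity covariance. Splitting the integral defining $\alpha_{\rm M}(h)$ along the hyperplane $x\cdot h=-|h|^2/2$ gives

$$\alpha_{\rm M}(h)\le\mathbb P\big(|X\cdot h|\ge|h|^2/2\big)\le4/|h|^2.$$

By Theorem 3.1, $\mathbb E|X'-X|^2\le\int|h|^2g(h)\alpha_{\rm M}(h/2)\,dh\le16$. The Dirichlet forms of the $d$ coordinate functions sum to $\frac12\mathbb E|X'-X|^2$, so one of them is at most $8/d$. □

### A.5 Proof of Theorem 4.1

**Necessity.** In the RB chain, $X$ and $X'$ are independent given the cloud, each with law $\sum_iw_i\delta_{y_i}$. Consistency therefore implies

$$\mathbb E f_1(X)f_2(X')=\mathbb E\,\tilde\mu_N^{(f_1)}\tilde\mu_N^{(f_2)}\to\pi(f_1)\pi(f_2)$$

for bounded continuous $f_1,f_2$. So $(X,X'-X)$ converges weakly to the law with density $\pi(x)\pi(x+h)$.

Suppose that $\int g_N\to C<\infty$ along a subsequence, where $g_N$ is given by (2) for $q_N$. Along a further subsequence, $g_N(h)\,dh$ converges vaguely to a measure $\gamma$ of mass at most $C$.

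Let $\varphi(x,h)\ge0$ be continuous with compact support in $\{h\ne0\}$. The function $h\mapsto\int\varphi(x,h)\sqrt{\pi(x)\pi(x+h)}\,dx$ has compact support, and it is continuous because translation is continuous in $L^2$. We may thus pass to the limit in Lemma 2.1, obtaining

$$\pi(x)\pi(x+h)\,dx\,dh\le\tfrac12\sqrt{\pi(x)\pi(x+h)}\,dx\,\gamma(dh)$$

as measures on $\{h\neq0\}$. If $\gamma_0$ is the density of the absolutely continuous part of $\gamma$, it follows that $\gamma_0(h)\ge2\sqrt{\pi(x)\pi(x+h)}$ for almost every $(x,h)$.

The essential form of the Prékopa-Leindler inequality (Brascamp and Lieb, 1976) states that probability densities $p_1,p_2$ satisfy

$$\int\operatorname*{ess\,sup}_x\sqrt{p_1(x)p_2(2z-x)}\,dz\ge1.$$

Taking $p_1=\pi(-\,\cdot)$, $p_2=\pi$ and $h=2z$ gives $C\ge\int\gamma_0\ge2^{d+1}$. By Theorem 3.2, this is impossible for $d\ge3$.

**Sufficiency.** We first choose even densities $q_N$, maximal at 0, such that for every $h$,

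$$\lambda_N:=Nq_N(0)\to\infty,\qquad q_N(h)/q_N(0)\to1,\qquad N(1-\rho_N(h))\to0.\tag{13}$$

For $d=1$, take $q_N=\mathcal N(0,N^{3/2})$. For $d=2$, take the square of (11) with $T=\frac14\log N$ and $c^2=1/(NT^{3/2})$, and let normalisation determine $R$. Then $R\to\infty$ and $\lambda_N=\sqrt T$, while (12) gives $N(1-\rho_N(h))=O(|h|^2/\sqrt T)$.

Condition on $X=x$ with $\pi(x)>0$, and write the proposals as $x+\xi_1,\dots,x+\xi_N$. Since $q_N$ is even,

$$\tilde\mu_N^{(f)}=\frac{\pi(x)f(x)+\sum_j\pi(x+\xi_j)f(x+\xi_j)W_j}{\pi(x)+\sum_j\pi(x+\xi_j)W_j},\qquad W_j=\prod_{k\ne j}\frac{q_N(\xi_k-\xi_j)}{q_N(\xi_k)}.$$

We have $\mathbb E[W_j\mid\xi_j]\le1$ and $\mathbb E[\sqrt{W_j}\mid\xi_j]=\rho_N(\xi_j)^{N-1}$. Applying Cauchy-Schwarz to $|W_j-1|=|\sqrt{W_j}-1|(\sqrt{W_j}+1)$ gives, for $\varphi\in L^1(\mathbb R^d)$,

$$\lambda_N^{-1}\,\mathbb E\sum_j|\varphi(\xi_j)|\,|W_j-1|\le\int|\varphi|\sqrt{8(1-\rho_N^{N-1})}.$$

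The right-hand side tends to zero by (13) and dominated convergence.

If $\varphi$ is also bounded, then $\lambda_N^{-1}\sum_j\varphi(\xi_j)$ has mean tending to $\int\varphi$ and variance at most $\lambda_N^{-1}\int\varphi^2$. It therefore converges in mean to $\int\varphi$. This extends to all $\varphi\in L^1$, because $\lambda_N^{-1}\mathbb E\sum_j|\varphi(\xi_j)|\le\|\varphi\|_1$.

Hence $\lambda_N^{-1}\sum_j\varphi(\xi_j)W_j\to\int\varphi$ in probability. Applying this to the numerator and the denominator gives $\tilde\mu_N^{(f)}\to\pi(f)$ in probability. Since $f$ is bounded, the convergence holds in mean square, also after integrating over $x$. □

### A.6 Proof of Theorem 4.2

**The Rao-Blackwellised estimator.** Let $P$ be the transition operator of the RB chain, let $f\in L^2(\pi)$ have mean zero, and let $Z_\ell$ be the estimate from iteration $\ell$. Conditional independence of $X$ and $X'$ given the cloud shows that $P$ is self-adjoint and that $\langle f,Pf\rangle=\mathbb EZ_1^2\ge0$. With the Markov property, it also gives

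$$\mathbb EZ_1Z_{1+k}=\mathbb E\big[Z_1\,P^kf(X')\big]=\mathbb E\big[f(X)\,P^kf(X')\big]=\langle f,P^{k+1}f\rangle\qquad(k\ge0).$$

Let $\sigma$ be the average of the spectral measures of the $d$ coordinate functions, a probability measure on $[0,1]$. Summing the covariances and applying Jensen's inequality gives

$$V=\int\frac{\lambda(1+\lambda)}{1-\lambda}\,\sigma(d\lambda)\ge\int\frac{2\,\sigma(d\lambda)}{1-\lambda}-3\ge\frac2{\int(1-\lambda)\,\sigma(d\lambda)}-3=\frac{4d}{\mathbb E|X'-X|^2}-3.$$

By Theorems 3.1 and 3.2, $\mathbb E|X'-X|^2\le\int g(h)|h|^2\alpha_{\rm B}(h)\,dh\le S_{\rm B}$.

**The Metropolis chain.** We verify the value suggested by the diffusion limit of Roberts et al. (1997). Here $\alpha_{\rm M}(h)=2\Phi(-|h|/2)$, with $\Phi$ the standard normal distribution function. Let $l$ maximise $2l^2\Phi(-l/2)$, and let $P$ now be the Metropolis kernel with increments $\mathcal N(0,l^2I_d/d)$.

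By rotational symmetry, $\mathbb E[X'-X\mid X=x]=-d^{-1/2}B(|x|)\,x/|x|$, where

$$B(r)=-l\,\mathbb E\Big[G_1\min\Big\{1,\exp\Big(-\frac{lrG_1}{\sqrt d}-\frac{l^2|G|^2}{2d}\Big)\Big\}\Big],\qquad G\sim\mathcal N(0,I_d).$$

We have $|B|\le l$. By the law of large numbers and Gaussian integration by parts, $B(|X|)$ converges in probability to $\beta=l^2\Phi(-l/2)=S_{\rm M}/2$. For $f(x)=x_1$, the mean-zero function $e=d(I-P)f-\beta f$ therefore satisfies

$$\|e\|^2=\mathbb E\big(B(|X|)-\beta|X|/\sqrt d\big)^2\to0.$$

For this target and scaling, the spectral gap of $P$ is at least $c_l/d$, with $c_l>0$ independent of $d$ (Andrieu et al., 2024, Theorem 1). Hence

$$\beta\,\langle f,(I-P)^{-1}f\rangle=d-\langle f,(I-P)^{-1}e\rangle=d\,(1+o(1)).$$

It follows that $V=2\langle f,(I-P)^{-1}f\rangle-1=(1+o(1))\,4d/S_{\rm M}$. □
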